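\documentclass[centertags,reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\LARGE Strong convergence of a multi-step proximal point algorithm in
Hadamard spaces: a geometric criterion and the universality of
counterexamples}\bigskip

Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}: We determine the Hadamard spaces in which
$\triangle$-convergence of the Khan--Maqbool multi-step algorithm to a
solution is always strong, for uniformly continuous total asymptotically
quasi-nonexpansive mappings under the usual control conditions. They are
the spaces in which no curve on a sphere $\triangle$-converges to the center.
We then study the proximal point algorithm for a single convex function. On a
closed convex subset of a Hilbert space, it always converges strongly if and
only if the set is boundedly compact. In general, its counterexamples cannot
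be reduced to countably many model spaces. For every compact doubling geodesic
$CAT(1)$ space $Z$, we construct a Hadamard space in which strong convergence
fails, and such that every counterexample finitely representable in it
contains a neighborhood of the vertex of the cone over $Z$. This yields
continuum many unrelated counterexamples of dimension three, and a new one in
each higher dimension.

\noindent\textbf{Keywords and Phrases}: Proximal point algorithm, Strong
convergence, Total asymptotically quasi-nonexpansive mapping, Hadamard space,
Finite representability.

\noindent\textbf{2020 Mathematics Subject Classification:} 47H09, 47J25,
53C23, 65K10.

\section{Introduction}

The basic iterations of convex optimization and fixed point theory converge
weakly in Hilbert spaces. Rockafellar \cite{Rock} asked whether the proximal
point algorithm (PPA) converges strongly, and G\"uler \cite{Guler} answered in
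the negative by means of an example of Baillon \cite{Baillon}. For averaged
nonexpansive mappings, the first counterexample is due to Genel and
Lindenstrauss \cite{GL}. Later examples, also in Hilbert space, can be found
in \cite{Hundal,BMR,BT}.

Ba\v{c}\'ak \cite{Bacak} proved that the PPA $\triangle$-converges in every
Hadamard space; see \cite{CK,Pischke} for recent developments. Khan and
Maqbool \cite{KM} combined the PPA with a multi-step iteration for finitely
many total asymptotically quasi-nonexpansive mappings. As is customary, they
obtain strong convergence from Condition (I) or from compactness. They also
point out how few counterexamples to strong convergence of the PPA are known.
This suggests two questions. In which Hadamard spaces are the additional
hypotheses superfluous? And do all counterexamples come from a few basic ones?

For the class of mappings in the statements of \cite{KM}, Theorem 3.2 answers
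the first question. In a given space, $\triangle$-convergence to a solution is
always strong if and only if the space contains no \emph{null curve}, that is,
no curve on a sphere which $\triangle$-converges to the center. For finite
dimensional $CAT(0)$ cube complexes, this means that no vertex link contains
an infinite simple edge path. Our proof of necessity uses a quasi-nonexpansive
mapping, and we do not claim necessity for nonexpansive mappings in general.
For closed convex subsets of Hilbert spaces we prove it even for the PPA, so
that bounded compactness is necessary there (Theorem 3.6).

Our main construction, Theorem 3.7, answers the second question in the
negative. One could hope for a list of model counterexamples such that every
space in which the PPA fails contains one of them, at least approximately and
after rescaling. We show that the cone over any compact doubling geodesic
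$CAT(1)$ space is, near its vertex, an unavoidable part of some
counterexample. It follows that a list of models needs continuum many members
already for three dimensional spaces, and needs a member of every finite
dimension $N\geq3$.

The paper is organized as follows. Section 2 contains the definitions and the
known facts that we use. Section 3 contains the convergence criterion and the
counterexamples.

\section{Preliminaries}

Throughout, $(X,d)$ is a Hadamard space, that is, a complete geodesic space
satisfying
\begin{equation}\label{CN}
d^2((1-t)x\oplus ty,z)\leq(1-t)d^2(x,z)+td^2(y,z)-t(1-t)d^2(x,y).
\end{equation}
The facts quoted without proof can be found in \cite{BacakBook,BH}. A closed
convex subset $K\neq\emptyset$ is again a Hadamard space, so we take $X$
itself as the domain of all mappings. The metric projection $P_K$ is
nonexpansive, is constant on $[x,P_Kx]$, and satisfies
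\begin{equation}\label{proj}
d^2(P_Kx,y)+d^2(x,P_Kx)\leq d^2(x,y)\qquad(y\in K).
\end{equation}
The \emph{dimension} of $X$ is the supremum of the topological dimensions of
its compact subsets; see \cite{Kleiner}. A metric space is \emph{doubling} if
every ball is covered by a bounded number of balls of half the radius. A
complete doubling space is boundedly compact.

A bounded sequence $\{x_n\}$ \emph{$\triangle$-converges} to $p$, written
$x_n\rightharpoonup p$, if $p$ is the asymptotic center of each of its
subsequences. Equivalently, $P_{[p,z]}x_n\to p$ for every $z\in X$ \cite{EF}.
Bounded sequences have $\triangle$-convergent subsequences, and closed convex
sets contain the $\triangle$-limits of their sequences.

\medskip\noindent\textbf{Lemma 2.1.} Let $x_n\rightharpoonup p$,
$w_n\in[p,x_n]$ and $d(v_n,w_n)\to0$. Then $v_n\rightharpoonup p$.

\noindent\textbf{Proof}: Let $P=P_{[p,z]}$. By convexity of the metric, $w_n$
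is within $d(p,Px_n)$ of the segment $[Px_n,x_n]$, on which $P$ is constant.
Hence $Pv_n\to p$. \hfill$\square$

\medskip
A \emph{null curve} with center $p$ is a continuous mapping
$\gamma:[0,\infty)\to X$ such that $d(\gamma(t),p)$ is a positive constant and
$\gamma(t_n)\rightharpoonup p$ whenever $t_n\to\infty$. It has no strong
cluster point as $t\to\infty$, since such a point would equal $p$.

The resolvent of a proper convex lower semicontinuous (lsc) function $f$ is
\[
J_kx=J_k^fx=\underset{y\in X}{\arg\min}\Big[f(y)+\frac1{2k}d^2(y,x)\Big].
\]

\noindent\textbf{Lemma 2.2} \cite{BacakBook}. The mapping $J_k$ is
nonexpansive, and for all $x,y\in X$,
\begin{equation}\label{res}
d^2(J_kx,y)+d^2(x,J_kx)+2kf(J_kx)\leq d^2(x,y)+2kf(y).
\end{equation}

If $g$ is convex and $L$-Lipschitz, adding \eqref{res} for $f$ and for $f+g$
gives
\begin{equation}\label{pert}
d(J_k^{f}x,J_k^{f+g}x)\leq kL.
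\end{equation}

\noindent\textbf{Lemma 2.3} \cite{Bacak}. If $f$ has a minimizer, $k_n>0$ and
$\sum k_n=\infty$, then the sequence $x_{n+1}=J_{k_n}x_n$
$\triangle$-converges to a minimizer.

\medskip
We say that \emph{the PPA fails in $X$}, or that $X$ is a
\emph{counterexample}, if some sequence as in Lemma 2.3 does not converge
strongly.

A mapping $T:X\to X$ is \emph{total asymptotically nonexpansive} if
\begin{equation}\label{tan}
d(T^nx,T^ny)\leq d(x,y)+\lambda_n\xi(d(x,y))+\mu_n\qquad(x,y\in X,\ n\geq1),
\end{equation}
where $\lambda_n,\mu_n\geq0$ tend to $0$ and $\xi$ is continuous and strictly
increasing with $\xi(0)=0$. It is \emph{total asymptotically
quasi-nonexpansive} if \eqref{tan} is required only for $y$ in the fixed point
set $F(T)$. It is \emph{demiclosed at the origin} if $u_n\rightharpoonup u$
and $d(u_n,Tu_n)\to0$ imply $Tu=u$.

The \emph{cone} $C(\Sigma)$ over a metric space $\Sigma$ consists of the pairs
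$(\rho,\sigma)\in[0,\infty)\times\Sigma$ with
\begin{equation}\label{cone}
d^2((\rho,\sigma),(\rho',\sigma'))=\rho^2+\rho'^2
-2\rho\rho'\cos\min\{d(\sigma,\sigma'),\pi\}.
\end{equation}
The pairs with $\rho=0$ are identified to the vertex $o$. A subset of $\Sigma$
is \emph{$\pi$-convex} if it contains all geodesics of length less than $\pi$
between its points.

\medskip\noindent\textbf{Lemma 2.4} \cite[I.5.10, II.3.14, II.11.1]{BH}.
(i) Gluing two $CAT(\kappa)$ spaces along isometric complete convex subsets
gives a $CAT(\kappa)$ space.

\noindent(ii) If $\Sigma$ is a complete $CAT(1)$ space, then $C(\Sigma)$ is a
Hadamard space. If $d(\sigma,\sigma')\geq\pi$, the geodesic from
$(\rho,\sigma)$ to $(\rho',\sigma')$ passes through $o$. Otherwise it is a
straight segment in the flat sector over $[\sigma,\sigma']$. In particular,
cones over closed $\pi$-convex sets are closed and convex.

\medskip
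Finally, a metric space $Y$ is \emph{finitely representable} in $X$ if, for
every finite $E\subset Y$ and $\varepsilon>0$, there are $\lambda>0$ and
$\phi:E\to X$ with $|\lambda d(\phi y,\phi y')-d(y,y')|<\varepsilon$ on $E$.
For instance, subsets, tangent cones and ultrapowers of $X$ are finitely
representable in $X$.

\section{Main results}

Let $f$ be proper, convex and lsc. Let $T_1,\dots,T_m$ be uniformly continuous
total asymptotically quasi-nonexpansive mappings with data
$\lambda_{in},\mu_{in},\xi_i$. The algorithm of \cite{KM} is
\begin{equation}\label{alg}
\begin{cases}
x_1\in X,\qquad y_{mn}=J_{k_n}x_n,\\
y_{(i-1)n}=(1-\alpha_n)y_{in}\oplus\alpha_nT_i^ny_{in},\qquad i=m,\dots,1,\\
x_{n+1}=y_{0n}.
\end{cases}
\end{equation}
Whenever we speak of \eqref{alg}, we assume that $k_n>0$, that
$0<a\leq\alpha_n\leq b<1$, that
$\mathbb F=\bigcap_iF(T_i)\cap\arg\min f\neq\emptyset$, and that

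\noindent(C1) $\sum_n\lambda_{in}<\infty$ and $\sum_n\mu_{in}<\infty$;

\noindent(C2) there are $M_i,M_i^*>0$ with $\xi_i(t)\leq M_i^*t$ for
$t\geq M_i$.

The following lemma is essentially contained in \cite{KM}. We include a proof
to make the hypotheses of each part explicit.

\medskip\noindent\textbf{Lemma 3.1.} The sequence \eqref{alg} has the
following properties.

\noindent(i) $\lim_nd(x_n,p)$ exists for each $p\in\mathbb F$.

\noindent(ii) $d(x_n,x_{n+1})\to0$.

\noindent(iii) If each $T_i$ is total asymptotically nonexpansive and
$\inf k_n>0$, then $\{x_n\}$ $\triangle$-converges to a point of $\mathbb F$.

\noindent\textbf{Proof}: By (C1) and (C2), there is a summable sequence
$\{e_n\}$ with $1+d(T_i^nx,p)\leq(1+e_n)(1+d(x,p))$. Hence
\[
d(y_{mn},p)\leq d(x_n,p),\qquad
1+d(y_{(i-1)n},p)\leq(1+e_n)(1+d(y_{in},p)).
\]
This proves (i), and shows that all $d(y_{in},p)$ have the same limit as
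$d(x_n,p)$. Now \eqref{res} and \eqref{CN} give $d(x_n,y_{mn})\to0$ and
$d(y_{in},T_i^ny_{in})\to0$. Thus $d(x_n,y_{in})\to0$ for $0\leq i\leq m$,
which includes (ii).

For (iii), let $T=T_i$. The above limits and \eqref{tan} give
$d(x_n,T^nx_n)\to0$ and then, by (ii), $d(x_n,T^{n+1}x_n)\to0$. Uniform
continuity yields $d(x_n,Tx_n)\to0$, and so $d(x_n,T^jx_n)\to0$ for each $j$.
Let $x_{n_l}\rightharpoonup u$ and $r(y)=\limsup_ld(x_{n_l},y)$. By
\eqref{tan}, $\limsup_jr(T^ju)\leq r(u)$. By \eqref{CN},
$r^2(y)\geq r^2(u)+d^2(u,y)$. Hence $T^ju\to u$ and $Tu=u$. Moreover,
\eqref{res} gives $f(y_{mn})\to\min f$, so $u\in\mathbb F$. If $v\neq u$ were
another such limit, (i) would give
$\lim d(x_n,u)<\lim d(x_n,v)<\lim d(x_n,u)$. \hfill$\square$

\medskip\noindent\textbf{Theorem 3.2.} For a Hadamard space $X$, the following
are equivalent.

\noindent(a) $X$ contains no null curve.

\noindent(b) Every sequence \eqref{alg} that $\triangle$-converges to a point
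of $\mathbb F$ converges strongly.

\noindent(c) For all closed convex sets $C_j\subset X$, every sequence
$w_j=P_{C_j}w_{j-1}$ that $\triangle$-converges to a point of $\bigcap C_j$
converges strongly.

In particular, under (a), the sequence \eqref{alg} converges strongly to a
point of $\mathbb F$ whenever each $T_i$ is total asymptotically nonexpansive
and $\inf k_n>0$. If (a) fails, then (b) fails for every admissible
$\{\alpha_n\}$, with $f=0$, $m=1$ and a uniformly continuous
quasi-nonexpansive mapping that is demiclosed at the origin.

\noindent\textbf{Proof}: Suppose that a sequence $\{x_n\}$ as in (b)
$\triangle$-converges to $p\in\mathbb F$, but not strongly. By Lemma 3.1,
$d(x_n,p)\to r>0$ and $d(x_n,x_{n+1})\to0$. Join consecutive terms by
geodesics. A tail of this polygon lies outside the closed ball $B(p,r/2)$, and
its projection onto the ball is a null curve by Lemma 2.1. So (a) implies (b).
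By \eqref{proj}, the same argument shows that (a) implies (c).

Now let $\gamma$ be a null curve with center $p$. Rescale the metric so that
$d(\gamma(t),p)=2$.

\emph{Step 1: failure of (c).} Inscribe in $\gamma$ a polygon whose edges have
lengths at most $1$ and tending to $0$. Subdivide each edge finely and project
the subdivision points onto $B(p,1)$. By Lemma 2.1, we get points
$c_0,c_1,\dots$ with
\[
d(c_j,p)=1,\qquad c_j\rightharpoonup p,\qquad
\sum_j\delta_j^2\leq\tfrac12,\quad\text{where }\delta_j=d(c_{j-1},c_j).
\]
Put $C_j=[p,c_j]$, let $w_0$ be the midpoint of $C_0$, and let
$w_j=P_{C_j}w_{j-1}$. Then $\rho_j=d(w_j,p)\leq1/2$. By \eqref{proj}, and by
\eqref{CN} on the segment $C_{j-1}$,
\[
(1-\rho_j)^2=d^2(w_j,c_j)\leq d^2(w_{j-1},c_j)
\leq(1-\rho_{j-1})^2+\rho_{j-1}\delta_j^2 .
\]
Thus $(1-\rho_j)^2\leq1/2$ and $\rho_j>1/4$. Since $w_j\rightharpoonup p$ by
Lemma 2.1, (c) fails.

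\emph{Step 2: a relaxed sequence.} Start from $x_1=w_0$ and proceed in stages
$j=1,2,\dots$. If the current point lies in $C_j$, skip stage $j$. Otherwise
apply
\[
y_n=P_{C_j}x_n,\qquad x_{n+1}=(1-\alpha_n)x_n\oplus\alpha_ny_n
\]
one or more times, until the current point is within $2^{-j-3}$ of $C_j$. The
point $y_n$ does not change during a stage. As projections are nonexpansive,
stage $j$ ends within $1/8$ of $w_j$. Also, all points of stage $j$ are within
$2^{-j-2}+\delta_j$ of $C_j$. By Lemma 2.1, no point other than $p$ lies in
all late $C_j$, so infinitely many stages are performed. Therefore
\begin{equation}\label{seq}
x_n\rightharpoonup p,\qquad d(x_n,p)\geq\tfrac18,\qquad d(x_n,y_n)\to0 .
\end{equation}
Since $x_n\neq y_n$, both $d(y_n,p)$ and $d(x_{n+1},p)$ are strictly less than
$d(x_n,p)$.

\emph{Step 3: the mapping.} Choose points
$x_n=v_{n,0},v_{n,1},\dots,v_{n,n-1}$ on $[x_n,p]$ whose distances to $p$
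strictly decrease and exceed $d(y_n,p)$ and $d(x_{n+1},p)$. Put $v_{n,n}=y_n$.
List the $v_{n,i}$ with $i<n$ lexicographically as $q_1,q_2,\dots$, and write
$q_l^+=v_{n,i+1}$ when $q_l=v_{n,i}$. Then $d(q_l,p)$ strictly decreases. By
\eqref{seq}, $d(q_l,q_l^+)\to0$, $q_l\rightharpoonup p$, and $\{q_l\}$ has no
strong cluster point. Choose positive $s_l\to0$ such that the closed balls
$B_l=B(q_l,s_l)$ are disjoint and
$g_l=d(q_l,p)-s_l-d(q_l^+,p)>0$.

The function
\[
\varphi(x)=\min\Big\{d(x,p),\ \inf_l\big(d(x,q_l)+1/l\big)\Big\}
\]
is $1$-Lipschitz and vanishes only at $p$. Let $Rx$ be the point of $[x,p]$ at
distance $\varphi(x)$ from $x$. It is the projection of $x$ onto
$B(p,d(x,p)-\varphi(x))$, so $R$ is $3$-Lipschitz. Put $T=R$ outside the balls
$B_l$, and
\[
Tx=(1-\tau)Rx\oplus\tau q_l^+,\qquad\tau=1-d(x,q_l)/s_l\qquad(x\in B_l).
\]
On $B_l$ we have $d(Tx,Rx)\leq2s_l+1/l+d(q_l,q_l^+)$, which tends to $0$. So
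$T$ is the uniform limit of the Lipschitz mappings obtained by changing $R$ on
finitely many balls, and is uniformly continuous.

The difference $d(x,p)-d(Tx,p)$ equals $\varphi(x)$ outside the balls and is
at least $\min\{\varphi(x),g_l\}$ on $B_l$. Hence $T$ is quasi-nonexpansive
with $F(T)=\{p\}$. Since $\sup_{B_l}\varphi\to0$, the same estimates show that
$d(u_k,Tu_k)\to0$ implies $\varphi(u_k)\to0$, and hence
$u_k\rightharpoonup p$. So $T$ is demiclosed at the origin. Finally,
$T^nx_n=y_n$. Thus $\{x_n\}$ is the sequence \eqref{alg} for $f=0$ and
$T_1=T$, and (b) fails by \eqref{seq}. \hfill$\square$

\medskip\noindent\textbf{Remark 3.3.} In (b), $\triangle$-convergence to a
solution has to be assumed. In $\ell^2$, let $u(t)$ run along the quarter
circles through the basis vectors $e_1,e_2,\dots$. Carry out the above
construction with $p=0$ and with points $c_j$ on the curve
$(e_0+u(t))/\sqrt2$. There is again no strong cluster point, so we obtain a
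uniformly continuous quasi-nonexpansive $T$ with $F(T)=\{0\}$. But now
$\{x_n\}$ converges weakly to a nonzero multiple of $e_0$. Hence
\cite[Theorem 3.2]{KM} should be read for total asymptotically nonexpansive
mappings, as in its proof.

\medskip\noindent\textbf{Corollary 3.4.} A finite dimensional $CAT(0)$ cube
complex satisfies (a)--(c) if and only if no vertex link contains an infinite
simple edge path.

\noindent\textbf{Proof}: Let $p$ lie in an open $j$-cube with link $L$, a
subcomplex of a vertex link. A small ball about $p$ is isometric to a ball
about $0$ in $\mathbb R^j\times O(L)$. Here $O(L)$ is the set of nonnegative
vectors supported on simplices of $L$, with the length metric induced by the
$\ell^2$ norm. By Lemma 2.1, every null curve with center $p$ can be
contracted into this ball.

A sequence $\{x_n\}$ in the ball $\triangle$-converges to $0$ if and only if
each coordinate tends to $0$. Necessity follows by projecting onto the
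coordinate axes. Sufficiency follows from
\[
d^2(x_n,z)\geq\|x_n-z\|^2=d^2(x_n,0)+\|z\|^2+o(1).
\]
Hence an infinite simple path in $L$ gives a null curve made of quarter
circles.

Conversely, let $\gamma$ be a null curve in the ball. As the dimension is
finite, there is $c>0$ such that the bounded open sets
$U_v=\{t:\gamma_v(t)>c\}$, indexed by the vertices of $L$, cover a half-line.
Choose $t_k\uparrow\infty$ with $[t_k,t_{k+1}]\subset U_{v_k}$. Consecutive
$v_k$ are equal or adjacent, and each vertex occurs finitely often. Erasing
loops gives an infinite simple path. \hfill$\square$

\medskip
We now turn to a single convex function. The next lemma produces
counterexamples from nested convex sets.

\medskip\noindent\textbf{Lemma 3.5.} Let $K_1\supset K_2\supset\cdots$ be
closed convex sets with nonempty intersection. Suppose that $\{w_j\}_{j\geq0}$
is not a Cauchy sequence and that
\begin{equation}\label{nest}
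\sum_jd(P_{K_j}w_{j-1},w_j)<\infty .
\end{equation}
Then, for all $k_n>0$ with $\sum k_n=\infty$, there is a $1$-Lipschitz convex
function with a minimizer for which some sequence $x_{n+1}=J_{k_n}x_n$ does
not converge strongly.

\noindent\textbf{Proof}: Choose $\eta>0$ with
$\limsup_{i,j\to\infty}d(w_i,w_j)>4\eta$. After discarding finitely many
terms, the sum \eqref{nest} is less than $\eta$. Then the points $w_0'=w_0$,
$w_j'=P_{K_j}w_{j-1}'$ satisfy $d(w_j,w_j')\leq\eta$.

Choose $\varepsilon_j\in(0,2^{-j}]$ and integers $1=N_0<N_1<\cdots$ in turn so
that, with $\sigma_j=\sum_{n<N_j}k_n$,
\[
\varepsilon_j\sigma_{j-1}\leq2^{-j}\eta,\qquad
\varepsilon_j(\sigma_j-\sigma_{j-1})\geq d(w_{j-1}',w_j').
\]
Put $f_j=\sum_{i\leq j}\varepsilon_id(\cdot,K_i)$ and $f=\lim f_j$. The
function $f$ is convex and $1$-Lipschitz, and its minimizers form the set
$\bigcap K_j$.

The resolvent $J_k$ of $\varepsilon_jd(\cdot,K_j)$ moves $x$ towards
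$P_{K_j}x$ by the distance $\min\{k\varepsilon_j,d(x,K_j)\}$. On
$[w_{j-1}',w_j']$ the nonnegative function $f_{j-1}$ vanishes, so there the
resolvent of $f_j$ acts in the same way. Hence the steps $N_{j-1}\leq n<N_j$,
performed with $f_j$, carry $w_{j-1}'$ to $w_j'$. Let $\{x_n\}$ be the
sequence for $f$ with $x_1=w_0$. By \eqref{pert} and nonexpansiveness,
\[
d(x_{N_j},w_j')\leq\sum_l(\sigma_l-\sigma_{l-1})\sum_{i>l}\varepsilon_i
=\sum_i\varepsilon_i\sigma_{i-1}\leq\eta .
\]
Thus $d(x_{N_j},w_j)\leq2\eta$, and $\{x_n\}$ is not a Cauchy sequence.
\hfill$\square$

\medskip\noindent\textbf{Theorem 3.6.} For a nonempty closed convex subset $C$
of a Hilbert space, the following are equivalent: $C$ is not boundedly
compact; $C$ contains a null curve; the PPA fails in $C$.

\noindent\textbf{Proof}: In any Hadamard space, failure of the PPA gives a
null curve, by Lemma 2.3 and Theorem 3.2 with $T_1$ the identity. A null curve
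excludes bounded compactness.

Suppose that $C$ is not boundedly compact. After a translation and a dilation,
$C$ contains $0$ and a weakly null sequence of unit vectors $e_n$. Passing to
a subsequence, assume that $|\langle e_n,e_l\rangle|\leq2^{-l}$ for $n<l$.
Divide the shorter circular arc about $0$ from $e_n/2$ to $e_{n+1}/2$ into
$3n^2$ equal parts. This arc lies in the triangle with vertices
$0,e_n,e_{n+1}$. List all division points in order as $w_0,w_1,\dots$, and put
$K_j=\overline{\operatorname{co}}\{0,w_j,w_{j+1},\dots\}\subset C$.

Let $w_{j-1},w_j$ lie on the $n$th arc, at angle $\psi\leq\pi/(3n^2)$. Put
$\tilde w=(\cos\psi)w_j$ and $v=\tilde w-w_{j-1}$. The vector $v$ is
orthogonal to $w_j$ and has nonnegative inner product with the rest of this
arc. Also $\langle v,e_l\rangle=O(2^{-n})$, uniformly for $l\geq n+2$. So
$\langle v,y-\tilde w\rangle\geq-c2^{-n}$ for $y\in K_j$, with $c$ absolute.
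Take $y=P_{K_j}w_{j-1}$ and add the inequality
$\langle y-w_{j-1},\tilde w-y\rangle\geq0$. This gives
$\|y-\tilde w\|^2\leq c2^{-n}$. Since $\|\tilde w-w_j\|\leq\psi^2$, the $n$th
arc contributes $O(n^22^{-n/2}+n^{-2})$ to \eqref{nest}. Lemma 3.5 applies.
\hfill$\square$

\medskip
Thus, within Hilbert space, one configuration accounts for every failure. Our
main theorem shows that nothing similar holds in Hadamard spaces.

\medskip\noindent\textbf{Theorem 3.7.} Let $Z$ be a nonempty compact doubling
geodesic $CAT(1)$ space and let $V=C(Z)$. There is a separable Hadamard space
$X_Z$ of dimension $\max\{3,\dim V\}$ with the following properties.

\noindent(i) The PPA fails in $X_Z$. It does so for every sequence of steps
$k_n>0$ with $\sum k_n=\infty$, with a suitable $1$-Lipschitz convex function.

\noindent(ii) Let $Y$ be a Hadamard space that is finitely representable in
$X_Z$. If $Y$ contains a null curve, in particular if the PPA fails in $Y$,
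then $Y$ contains an isometric copy of a ball of positive radius about the
vertex of $V$.

\noindent\textbf{Proof}: \emph{Step 1: the space.} For $n\in\mathbb Z$, let
$H_n$ be a closed Euclidean half-disc of radius $10$ with center $c_n$, whose
diameter has end points $u_n$ and $u_{n+1}$. Let $D_n$ be a Euclidean
equilateral triangle of side $10$ with vertices $c_n,u_{n+1},c_{n+1}$. Glue
$D_n$ to $H_n$ along $[c_n,u_{n+1}]$ and to $H_{n+1}$ along
$[c_{n+1},u_{n+1}]$. By Lemma 2.4, the resulting \emph{strip} $S$ is $CAT(0)$,
and the pieces are convex in it. The pieces at $c_n$ have total angle
$5\pi/3>\pi$. So the broken line through the points $c_n$ is a geodesic, and
$d_S(c_n,c_l)=10|n-l|$.

Let $\zeta_0,\zeta_1,\dots$ be dense in $Z$. Put $z_0=\zeta_0$, and
\begin{equation}\label{feet}
z_n=\zeta_j\qquad\text{if }n\equiv2^j\pmod{2^{j+1}}.
\end{equation}
Join each $c_n\in S$ to $z_n\in Z$ by a segment $I_n$ of length $1$, called a
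\emph{spoke}. Let $\Sigma=S\cup\bigcup I_n\cup Z$ with the length metric. It
is complete and separable.

Let $U$ be the union of $Z$, the spokes and the closed balls $B_S(c_n,\pi)$,
with its own length metric. These balls are convex in $S$, and their mutual
distances in $S$ are at least $10-2\pi>\pi$. Thus $U$ is obtained from
$CAT(1)$ spaces by gluing at single points, and is $CAT(1)$. Every path of
length less than $\pi$ lies in $S$ or in $U$. Two points of $S\cap U$ with
$d_S<\pi$ lie in the same ball, where $d_S=d_U$. Consequently,
\begin{equation}\label{dist}
\text{the distances less than $\pi$ in $\Sigma$ are exactly those of $S$ and
of $U$.}
\end{equation}
A triangle of perimeter less than $2\pi$ also lies in $S$ or in $U$, since any
two of its points are joined along it by a path of length less than $\pi$.
Hence $\Sigma$ is $CAT(1)$, and $X_Z=C(\Sigma)$ is a Hadamard space. It is the
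union of countably many closed sets, namely $V$ and the cones over $H_n$,
$D_n$ and $I_n$. The countable sum theorem gives its dimension.

\emph{Step 2: proof of (i).} For $0\leq\theta\leq\pi$, let $u_{n,\theta}$ be
the point of the semicircle of $H_n$ at angle $\theta$ from $u_n$. Thus
$u_{n,\pi}=u_{n+1,0}$. Let $S_{n,\theta}$ be the union of the sector of $H_n$
between $u_{n,\theta}$ and $u_{n+1}$ with $D_n,H_{n+1},D_{n+1},\dots$. It is
convex in $S$, since it is cut off by the geodesic $[c_n,u_{n,\theta}]$. For
$l<n$ we have
\begin{equation}\label{far}
d_S(c_l,S_{n,\theta})\geq d_S(c_l,S_{l+1,0})=5\sqrt3>\pi .
\end{equation}
Put
\[
\Sigma_{n,\theta}=S_{n,\theta}\cup\bigcup_{l\geq n}I_l\cup Z .
\]
This closed set is $\pi$-convex. Indeed, consider a geodesic of length less
than $\pi$ with end points in it. If it entered a spoke $I_l$ with $l<n$, it
would contain a path in $S$ from $c_l$ to $S_{n,\theta}$ or to another center.
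Both are too long. So its portions in $S$ have their end points in
$S_{n,\theta}$, and therefore lie there.

The cones $K_{n,\theta}=C(\Sigma_{n,\theta})$ are thus closed and convex. They
decrease in the lexicographic order of $(n,\theta)$, and they all contain $V$.

Let $0<\psi\leq1/10$ and $\theta+\psi\leq\pi$. By \eqref{far} and its mirror
image, $u_{n,\theta}$ is at distance more than $\pi$ from every center. So its
nearest point in $\Sigma_{n,\theta+\psi}$ is its orthogonal projection
$\sigma$ onto $[c_n,u_{n,\theta+\psi}]$. We have
$d(u_{n,\theta},\sigma)=10\sin\psi$ and
$d(\sigma,u_{n,\theta+\psi})=10(1-\cos\psi)$. By \eqref{cone}, the projection
of $(1,u_{n,\theta})$ onto $K_{n,\theta+\psi}$ is
$(\cos(10\sin\psi),\sigma)$. Hence
\[
d\big(P_{K_{n,\theta+\psi}}(1,u_{n,\theta}),\,(1,u_{n,\theta+\psi})\big)
\leq55\psi^2 .
\]
For $n\geq1$, divide the $n$th semicircle into $40n^2$ equal parts. List the
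corresponding points $(1,u_{n,\theta})$ and sets $K_{n,\theta}$, with
$\theta>0$, in order as $w_j$ and $K_j$, and put $w_0=(1,u_1)$. Then
\eqref{nest} holds. The points $(1,u_n)$ and $(1,u_{n+1})$ are at distance
$2$, so $\{w_j\}$ is not a Cauchy sequence. Lemma 3.5 proves (i).

\emph{Step 3: passage to a limit space.} Let $\gamma$ be a null curve in $Y$,
and let $Y_0\subset Y$ be any separable closed convex set containing it. As
$X_Z$ is a cone, we may take $\lambda=1$ in the definition of finite
representability. Apply this definition to larger and larger finite parts of a
dense sequence. We obtain an isometric embedding of $Y_0$ in an ultralimit
\[
X^*=\lim_\omega\,(X_Z,(\rho_k,\sigma_k)),
\]
where $\omega$ is a free ultrafilter on $\mathbb N$ and the
$(\rho_k,\sigma_k)$ are base points. The space $X^*$ is a Hadamard space
\cite[II.3.10]{BH}. We identify $Y_0$ with its image, which is closed and
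convex.

Suppose that $\lim_\omega\rho_k=\infty$. By \eqref{cone},
$X^*=\mathbb R\times\Sigma'$, where
$\Sigma'=\lim_\omega(\Sigma,\rho_kd,\sigma_k)$. There are two cases.

If $\lim_\omega\rho_kd(\sigma_k,Z)=\infty$, the balls that contribute to
$\Sigma'$ lie in boundedly many Euclidean pieces $H_n$, $D_n$, $I_n$. Then
$X^*$ is doubling, hence boundedly compact.

Otherwise, $\Sigma'$ consists of a limit $Z'$ of rescalings of $Z$, with
half-lines attached at their end points. Since $Z$ is doubling,
$\mathbb R\times Z'$ is boundedly compact. The bounded curve $\gamma$ either
meets $\mathbb R\times Z'$ at arbitrarily large times, or eventually stays in
one of the attached half-planes.

In both cases $\gamma$ has a strong cluster point as $t\to\infty$, which is
impossible. Hence $\lim_\omega\rho_k<\infty$, and $X^*$ is the cone over the
ultrapower of $(\Sigma,\min\{d,\pi\})$.

The sets $Z$, $H_n$, $D_n$ and $I_n$ are compact. So this ultrapower consists
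of $Z$ and of copies of the other three pieces, indexed by the ultrapower of
$\mathbb Z$. The latter is a disjoint union of copies of $\mathbb Z$. By
\eqref{dist}, we conclude that
\begin{equation}\label{star}
Y_0\subset X^*=C(\Sigma^*),
\end{equation}
where $\Sigma^*$ is built as in Step 1, but from $Z$ and a family of strips,
each joined to $Z$ by its own spokes. By \eqref{feet}, along each strip every
$\zeta_j$ is the end point of all spokes in some residue class modulo
$2^{j+1}$.

\emph{Step 4: proof of (ii).} Write $\gamma(t)=(\rho(t),u(t))$. The set $V$ is
boundedly compact and $\gamma$ has no cluster point. So, after discarding an
initial interval, $d(\gamma(t),V)\geq\delta>0$. In particular
$\rho(t)\geq\delta$, and $u$ stays in one strip together with its spokes. For
the same reason, $u$ eventually leaves every finite union of pieces. It
therefore tends to one of the two ends of the strip. We may number the pieces
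so that this end is $n\to+\infty$.

Say that $\sigma\in\Sigma^*$ is \emph{reached at height $h$} if
$(\rho,\sigma)\in Y_0$ for some $\rho\geq h$. Lemma 2.4 and the convexity of
$Y_0$ give the following rule.
\begin{quote}
($*$) If $\sigma,\sigma'$ are reached at height $h$ and
$d(\sigma,\sigma')\leq\theta<\pi$, then every point of $[\sigma,\sigma']$ is
reached at height $h\cos(\theta/2)$.
\end{quote}

We claim that there is $\delta'>0$ such that, for all large $n$, some
$\tau_n\in H_n$ with $d(\tau_n,c_n)\leq1/5$ is reached at height $\delta'$.
This is clear if $u$ passes through $c_n$. Otherwise a subpath of $u$ runs in
$H_n$ from $[c_n,u_n]$ to $[c_n,u_{n+1}]$. Among the points of this subpath,
choose a chain $a_0,\dots,a_M$ joining its ends, with steps at most $1/10$ and
with $M$ minimal. Nonconsecutive points of the chain are more than $1/10$
apart, so $M$ is bounded by an absolute constant.

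Replace all interior points $a_i$ simultaneously by $(a_{i-1}+a_{i+1})/2$, and
repeat. The steps remain at most $1/10$. This linear iteration converges, with
ratio at most $\cos(\pi/M)$ when $M\geq2$, to the equally spaced points of
$[a_0,a_M]$. That segment lies on the diameter of $H_n$ and contains $c_n$.
Hence, after an absolute number $L$ of rounds, some point of the chain is
within $1/5$ of $c_n$. By ($*$), it is reached at height
$\delta'=\delta\cos^L(1/10)$. The claim follows.

Fix $j$, and choose large $n\neq l$ whose spokes both end at $\zeta_j$. The
geodesic from $\tau_n$ to $\tau_l$ runs through these spokes and has length at
most $12/5<\pi$. By ($*$), $\zeta_j$ is reached at height
$h=\delta'\cos(6/5)$, which does not depend on $j$.

Moreover, the balls of radius $\pi$ about the centers are separated in the
strip. So $u$ passes through a point outside all of them, which is at distance
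more than $\pi$ from $Z$. By Lemma 2.4, $o\in Y_0$. Thus $Y_0$ contains the
segments from $o$ to all the points $(h,\zeta_j)$. Being closed, it contains
the ball of radius $h$ about $o$ in $V$. This completes the proof.
\hfill$\square$

\medskip\noindent\textbf{Corollary 3.8.} (i) For every $N\geq3$, there is a
counterexample of dimension $N$ such that every counterexample finitely
representable in it has dimension exactly $N$.

\noindent(ii) There are three dimensional counterexamples $X_s$, $s>0$, such
that no counterexample is finitely representable in two of them.

\noindent(iii) Let $\mathcal M$ be a family of counterexamples. Suppose that
in every three dimensional counterexample some member of $\mathcal M$ is
finitely representable. Then $\mathcal M$ has at least the cardinality of the
continuum.

\noindent\textbf{Proof}: A separable subset of $C(\Sigma^*)$ is covered by $V$
and countably many cones over half-discs, triangles and spokes. We use this
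together with \eqref{star}.

(i) Take $Z=\mathbb S^{N-1}$, so that $V=\mathbb R^N$. A counterexample $Y$
finitely representable in $X_Z$ contains a Euclidean $N$-ball. Each compact
subset of $Y$ can be included in $Y_0$, so its dimension is at most $N$ by the
countable sum theorem.

(ii) For $s\geq0$, let $M_s$ be the Riemannian cone $d\rho^2+\rho^2g_s$,
$\rho>0$, over the plane of constant curvature $-s$. Its scalar curvature is
$\mathrm{Scal}=-2(1+s)/\rho^2$. So the gradient of
$(-\mathrm{Scal}/2)^{-1/2}$ has norm $(1+s)^{-1/2}$, and every nonempty open
subset of $M_s$ determines $s$.

Let $X_s=X_Z$, where $Z$ is a closed unit disc of curvature $-s$. Suppose that
a counterexample $Y$ is finitely representable in $X_s$ and in $X_t$, with
$s,t>0$. By Step 4, $Y_0$ contains a small closed ball of $M_s$. By
\eqref{star} for $X_t$ and Baire's theorem, an open part of this ball embeds
isometrically in a single one of the countably many closed pieces. For reasons
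of dimension, this piece is not the cone over a spoke. So an open subset of
$M_s$ embeds isometrically in $M_t$ or in $M_0$. By invariance of domain and
the Myers--Steenrod theorem, the embedding is a Riemannian isometry onto an
open set. Since $s>0$, we get $s=t$.

(iii) This follows from (ii). \hfill$\square$

\medskip\noindent\textbf{Remark 3.9.} (i) Theorem 3.2 identifies what can
replace compactness of the domain in \cite[Remark 3.6]{KM}. Theorem 3.6 shows
that, for sets in Hilbert space, nothing weaker than bounded compactness will
do.

(ii) The proof of Corollary 3.8 uses only a null curve in $Y$. So it remains
valid if ``counterexample'' refers to the algorithm \eqref{alg} under the
hypotheses of Lemma 3.1(iii).

(iii) Turning through an infinite angle in small steps, with a summable loss
of radius, is the mechanism of \cite{GL,Baillon,Hundal}, and Theorem 3.6
adapts it directly. In Theorem 3.7, the half-discs and spokes are added so
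that the convex hull of every such curve picks up the prescribed cone. Curves
without cluster points have served as obstructions to fixed point theorems
since Klee \cite{Klee}; see also \cite{DM}. Sufficient conditions for the
stronger property that proximal sequences have finite length are given in
\cite{Ohta,LOZ}.

\medskip\noindent\textbf{Open Questions:} (i) Can the spaces in Corollary 3.8
be chosen to be Euclidean polyhedral complexes with finitely many shapes?
(ii) Can the mapping in Theorem 3.2 always be chosen Lipschitz?

\end{document}
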